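# One Credal Set for All Endpoints: When Trimming a Log-Concave Posterior Is Coherent

Claude

*Autonomous unpublished manuscript*

## Abstract

Endpoint trimming turns a posterior into an envelope by reporting posterior quantiles of one quantity at a time. The bounds obtained for different quantities need not be the bounds of any single credal set, because quantiles are not subadditive. When they are, we call the trimming *coherent*. Coherence is known for symmetric log-concave posteriors, but posteriors are rarely symmetric.

We study linear quantities under an arbitrary log-concave posterior density on $\mathbb R^d$ and characterize the coherent trimming levels exactly. We then show that coherence holds, in any dimension, once every upper endpoint has passed the point where its marginal density falls to $3/e^2$ of its peak. This follows from a planar inequality in which the constant $3/e^2$ is optimal.

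Consequently, every continuous log-concave density is coherent at all small levels. If the negative log-density has condition number $\kappa$, all levels up to $0.179/\sqrt\kappa$ are coherent, and this order is best possible. A Dirichlet posterior on three or more categories is coherent at some level if and only if all its parameters exceed one. If they are all at least six, its central 95% intervals for all expectations are exactly the bounds of one credal set, whatever the number of categories.

## 1 Introduction

A credal set is a closed convex set of distributions, and its lower and upper expectations serve all decision problems at once (Walley, 1991). The difficulty lies in choosing it. A posterior credible region is a natural candidate, but it is very conservative for any single question. For a Gaussian posterior in dimension $d$, the credible ellipsoid extends about $\sqrt d$ standard deviations in every direction.

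The CREDO method of Cabezas et al. (2026) avoids this inflation. It takes the posterior of a predictive endpoint, discards a tail of probability $\gamma/2$, and reports what remains as an envelope. The result is easy to interpret, and it does not grow with the number of parameters. However, the credal set behind it is built for one pair of endpoints at one covariate value. Another event, or the expected loss of an action, calls for another set.

This paper asks whether **a single credal set has the trimmed posterior bounds as its exact bounds for every quantity**. If so, trimming defines a model of epistemic uncertainty, which can be reused in any downstream problem. If not, the trimmed bounds contradict each other: the bounds for two quantities imply a bound for their sum that trimming itself rejects.

The question is whether a quantile of $\langle f,\theta\rangle$ is a convex function of $f$. The known general theorems assume that the law of $\theta$ is symmetric, and convexity fails at every level for the uniform law on a triangle. We show that, for log-concave laws and small levels, asymmetry alone is harmless. Coherence can fail at all levels only if some marginal density drops abruptly to zero.

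### 1.1 Novelty

**A criterion that needs no symmetry.** For log-concave densities, the coherent levels form an interval that we identify exactly (Theorem 3.1). Our main result bounds this interval using one-dimensional marginals only, with no dependence on $d$ (Theorem 3.2). It rests on a new sharp inequality for planar log-concave densities.

**Coherence for broad classes of posteriors.** Theorem 3.3 covers all continuous log-concave densities, and gives explicit levels in terms of a condition number or the Fisher information. It also shows that every convex body without facets has floating bodies, in Dupin's sense, at all small levels.

**A dichotomy for Dirichlet posteriors.** With at least three categories, coherence is possible exactly when all parameters exceed one. The guaranteed range of levels depends only on the smallest parameter (Theorem 3.4).

### 1.2 Relation to Other Work

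**Credal Sets from Posteriors.** Credal predictors are often assembled from separately computed bounds, such as the endpoint bounds of Cabezas et al. (2026) or the classwise intervals of Hofman et al. (2026). Replacing quantiles by tail means always gives a coherent construction, but it changes the bounds (Koshevoy and Mosler, 1997).

Closest in aim is Gupta (2019). He shows that a smallest ambiguity set with a posterior guarantee exists exactly when the posterior quantile is convex. He notes that convexity can fail for Dirichlet posteriors, and builds outer approximations. We give conditions under which the smallest set does exist.

**Floating Bodies.** A convex set whose supporting hyperplanes all cut off the same mass is a floating body in Dupin's sense; see Nagy et al. (2019) for a survey. Meyer and Reisner (1991), and independently Ball, proved existence for symmetric convex bodies. Bobkov (2010) extended this to a class of symmetric measures that includes the log-concave ones. For nonsymmetric bodies with $C^2$ boundary and positive curvature, Leichtweiss (1986) proved existence at small levels, with a range that depends on the body.

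The link with second moments of sections, and the concavity argument in Lemma A.1(b), come from this line of work (Meyer and Reisner, 1991; Berck, 2009). Theorem 3.1 adapts them to our setting. To our knowledge, Theorems 3.2–3.4 are new, apart from the negative part of Theorem 3.4, of which special cases are known.

**Chance Constraints and Risk Measures.** Coherence is also the subadditivity of Value-at-Risk over linear portfolios (Artzner et al., 1999), and it makes linear chance constraints convex. Positive results cover Gaussian laws (Kataoka, 1963), symmetric log-concave laws (Lagoa et al., 2005) and elliptical laws (van Ackooij and Malick, 2019). For regularly varying laws there are asymptotic results in the far tail (Daníelsson et al., 2013). The second-derivative formula in Lemma A.1(a) appears in Gouriéroux et al. (2000).

## 2 Methods

Let $\pi$ be the posterior law of $\theta\in\mathbb R^d$, with $d\ge2$. For $f\in\mathbb R^d$, write $S_f=\langle f,\theta\rangle$. Two cases motivate this notation:

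- $\theta$ is a probability vector and $S_f$ is the expectation of a loss $f$;
- $\theta$ is a vector of regression weights and $S_f$ is a predictive endpoint, or an average or contrast of endpoints.

**High-level idea.** Fix a trimming level $\gamma\in(0,1)$. We trim every linear quantity separately and intersect the resulting constraints. We then ask whether each original bound is attained in the intersection.

**Step 1: trimmed bounds.** Define
$$
Q_\gamma(f)=\inf\{s:\pi(S_f>s)\le\gamma/2\}.
$$
The trimmed interval for $S_f$ is $[-Q_\gamma(-f),\,Q_\gamma(f)]$.

**Step 2: the trimmed set.** Put
$$
\mathcal K_\gamma=\{\vartheta\in\mathbb R^d:\langle f,\vartheta\rangle\le Q_\gamma(f)\text{ for all }f\}.
$$

**Step 3: coherence.** Trimming is *coherent at level $\gamma$* if $Q_\gamma$ is convex. Since $Q_\gamma$ is finite and positively homogeneous, this is equivalent, by duality, to
$$
\max_{\vartheta\in\mathcal K_\gamma}\langle f,\vartheta\rangle=Q_\gamma(f)\qquad\text{for all }f. \tag{1}
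$$
For probability vectors, this is Walley's coherence of the upper prevision $Q_\gamma$, and $\mathcal K_\gamma$ is its credal set.

**Remark 2.1.** Suppose that (1) holds. Consider a closed convex set whose upper bound for each $S_f$ is correct with posterior probability at least $1-\gamma/2$. Its support function is at least $Q_\gamma$, so it contains $\mathcal K_\gamma$. Thus $\mathcal K_\gamma$ is the smallest set with this guarantee (Gupta, 2019).

### 2.1 Two Summaries of a Log-Concave Posterior

Suppose that $\pi$ has a log-concave density. For $f\neq0$, let $g_f$ be the density of $S_f$, and let $I_f$ be the interior of its support. For $h$ linearly independent of $f$, define the *variance profile*
$$
M_{f,h}(s)=g_f(s)\,\operatorname{Var}(S_h\mid S_f=s),\qquad s\in I_f.
$$
The conditional variance is computed from the log-concave density of $(S_f,S_h)$.

The second summary involves only one marginal. Put $c_\star=3e^{-2}\approx0.406$ and define the *drop point*
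$$
r_f=\sup\{s\in I_f:\ g_f(s)\ge c_\star\sup g_f\}.
$$

## 3 Theory

We begin with an exact description of the coherent levels. All proofs are in Appendix A.

**Theorem 3.1.** *Let $\pi$ have a log-concave density on $\mathbb R^d$. Then each $M_{f,h}$ is log-concave on $I_f$. Let $s^*_{f,h}$ be the supremum of the points of $I_f$ where its right derivative is positive, or $\inf I_f$ if there are none. Put*
$$
\gamma^*=2\inf_{f,h}\pi(S_f>s^*_{f,h}).
$$
*Trimming is coherent at level $\gamma\in(0,1)$ if and only if $\gamma\le\gamma^*$.*

So every upper endpoint must have reached the mode of every associated variance profile. If $\pi$ is symmetric about the origin, the profiles are even and all levels are coherent. This recovers the symmetric case.

Without symmetry, the conditional variance can grow in $s$ and push the mode of $M_{f,h}$ into the tail. Our main result says exactly how far.

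**Theorem 3.2.** *Let $\pi$ have a log-concave density on $\mathbb R^d$. For all linearly independent $f,h$,*
$$
s^*_{f,h}\le r_f. \tag{2}
$$
*Consequently, trimming is coherent at every level*
$$
\gamma\le\gamma_0:=2\inf_{f\neq0}\pi(S_f>r_f).
$$
*Inequality (2) fails in general if $c_\star$ is replaced by any larger constant.*

Some condition of this kind is needed. If $S_h$ is independent of $S_f$, then $M_{f,h}$ is proportional to $g_f$, and the endpoint must at least reach the mode of $g_f$. Theorem 3.2 says that going on until the density has fallen to $c_\star$ times its peak is enough, whatever the dependence.

The next result turns this into conditions on the posterior itself.

**Theorem 3.3.** *Let $\pi$ have a log-concave density $p=e^{-\phi}$ on $\mathbb R^d$, taken upper semicontinuous.*

*(i) Suppose that $p$ integrates to zero on every supporting hyperplane of its support. Then $\gamma^*>0$. This applies if $p$ is continuous on $\mathbb R^d$, or if its support has no face of dimension $d-1$.*

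*(ii) Suppose that $A\preceq\nabla^2\phi\preceq\kappa A$ for a positive definite matrix $A$, in the sense that $\phi-\frac12\theta^\top A\theta$ and $\frac\kappa2\theta^\top A\theta-\phi$ are finite and convex. Then*
$$
\gamma^*\ge\frac{0.179}{\sqrt\kappa}.
$$
*For every $\kappa\ge1$, some such posterior has $\gamma^*\le2/(1+\sqrt\kappa)$. Moreover, each fixed $\gamma<1$ is coherent once $\kappa$ is close enough to one, uniformly in $d$.*

*(iii) Suppose that $p$ is weakly differentiable on $\mathbb R^d$, and that its Fisher information $J=\mathbb E[\nabla\phi\,\nabla\phi^\top]$ and covariance $\Sigma$ satisfy $J\preceq\kappa\Sigma^{-1}$. Then $\gamma^*\ge1/(37\kappa)$.*

Finally, we treat the standard posterior for an unknown distribution on finitely many outcomes.

**Theorem 3.4.** *Let $\pi=\operatorname{Dirichlet}(a_1,\dots,a_K)$ with $K\ge3$, and let $a=\min_i a_i$.*

*(i) If $a\le1$, trimming is incoherent at every level $\gamma\in(0,1)$.*

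*(ii) If $a>1$, trimming is coherent at all levels $\gamma\le\gamma(a)$, where $\gamma(a)>0$ depends only on $a$. One can choose $\gamma(a)$ so that $\gamma(a)\ge0.05$ for $a\ge6$ and $\gamma(a)\to1$ as $a\to\infty$.*

## 4 Examples

### 4.1 Regression with Linear Endpoints

Suppose that the predictive endpoints $q_L(\theta,x)$ and $q_U(\theta,x)$ are affine in $\theta$. Take a Gaussian prior and a negative log-likelihood that is finite and convex in $\theta$. Bayesian quantile regression with the pinball loss on fixed features is one example.

The posterior is log-concave and continuous, so $\gamma^*>0$ by Theorem 3.3(i). For $\gamma\le\gamma^*$, the endpoint-trimmed envelope of Cabezas et al. (2026) equals
$$
\Big[\min_{\vartheta\in\mathcal K_\gamma}q_L(\vartheta,x),\ \max_{\vartheta\in\mathcal K_\gamma}q_U(\vartheta,x)\Big]
$$
at every $x$, with the same set $\mathcal K_\gamma$. That set also gives the exact trimmed bounds for all averages and contrasts across covariate values. The envelope is unchanged, so its conformal calibration is unaffected.

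Suppose further that each observation enters through a linear predictor and a loss whose second derivative lies in $[b,\kappa b]$, with $b>0$. Then Theorem 3.3(ii) applies for every sample size, design and number of features. The level $\gamma=0.1$ is coherent when $\kappa\le3.2$, and $\gamma=0.05$ is coherent when $\kappa\le12.8$.

### 4.2 Histogram Models

Suppose that the response in a covariate cell takes values $y_1<\dots<y_K$, with a Dirichlet posterior whose parameters are all at least six. By Theorem 3.4, $\mathcal K_{0.05}$ is a credal set whose range for every event and every expected loss is exactly the central 95% posterior interval.

In particular, for any loss $L(u,y)$ that is convex in the action $u$, the trimmed upper risk
$$
Q_{0.05}\big(L(u,\cdot)\big)=\max_{\vartheta\in\mathcal K_{0.05}}\sum_i\vartheta_iL(u,y_i)
$$
is convex in $u$. By contrast, under a uniform prior with $K\ge3$, one unobserved category makes trimming incoherent at every level.

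## 5 Final Remarks

For log-concave posteriors, endpoint trimming is the projection of a single convex set over an identifiable range of levels. Symmetry is not required, and our quantitative guarantees do not deteriorate with dimension.

The results concern linear quantities, and do not cover the generally non-log-concave posteriors of neural networks or tree ensembles. They describe the posterior and add no frequentist guarantee. The constant $3/e^2$ is optimal in (2), but we do not claim that the derived numerical levels are optimal. In particular, the exact largest coherent level of a Dirichlet posterior remains to be computed.

## References

- Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance* 9.
- Berck, G. (2009). Convexity of $L_p$-intersection bodies. *Advances in Mathematics* 222.
- Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields* 147.
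- Cabezas, L. M. C., Sloman, S. J., Resende, B. M., Wu, F., Caprio, M., and Izbicki, R. (2026). CREDO: Epistemic-aware conformalized credal envelopes for regression. arXiv:2603.06826.
- Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis* 161.
- Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics* 4.
- Daníelsson, J., Jorgensen, B. N., Samorodnitsky, G., Sarma, M., and de Vries, C. G. (2013). Fat tails, VaR and subadditivity. *Journal of Econometrics* 172.
- Gouriéroux, C., Laurent, J.-P., and Scaillet, O. (2000). Sensitivity analysis of Values at Risk. *Journal of Empirical Finance* 7.
- Gupta, V. (2019). Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science* 65.
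- Hofman, P., Löhr, T., Muschalik, M., Sale, Y., and Hüllermeier, E. (2026). Efficient credal prediction through decalibration. arXiv:2603.08495.
- Kataoka, S. (1963). A stochastic programming model. *Econometrica* 31.
- Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Annals of Statistics* 25.
- Lagoa, C. M., Li, X., and Sznaier, M. (2005). Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization* 15.
- Leichtweiss, K. (1986). Zur Affinoberfläche konvexer Körper. *Manuscripta Mathematica* 56.
- Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata* 37.
- Nagy, S., Schütt, C., and Werner, E. M. (2019). Halfspace depth and floating body. *Statistics Surveys* 13.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.
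- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- van Ackooij, W. and Malick, J. (2019). Eventual convexity of probability constraints with elliptical distributions. *Mathematical Programming* 175.
- Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.

# Appendix

## A Proofs

We use three standard facts.

- **(F1)** Integrating out variables from a log-concave function gives a log-concave function (Prékopa, 1973).
- **(F2)** A log-concave density $p$ is bounded by $Ce^{-b|x|}$ for some $b,C>0$. If log-concave densities $p_k$ converge weakly to $p$, then $\int e^{b'|x|}|p_k-p|\to0$ for some $b'>0$ (Cule and Samworth, 2010, Lemma 1 and Proposition 2).
- **(F3)** Suppose that concave functions converge to a finite limit on a dense subset of an open interval. Then they converge locally uniformly to a concave function. Along points $q_k\to q$ in the interval, all limit points of their derivatives lie between the one-sided derivatives of the limit at $q$ (Rockafellar, 1970, Theorems 10.8 and 24.5).

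### A.1 Planar Preliminaries

Let $(S,Z)$ have a log-concave density $p(s,z)$, and let $I$ be the interior of the support of $S$. For $s\in I$, write
$$
g(s)=\int p(s,z)\,dz,\qquad m(s)=\mathbb E[Z\mid S=s],\qquad M(s)=\int(z-m(s))^2p(s,z)\,dz.
$$

Call $p=e^{-\phi}$ *regular* if $\phi\in C^1(\mathbb R^2)$ and both $\phi-c|x|^2$ and $C|x|^2-\phi$ are convex for some $c,C>0$. Regular densities have upper and lower Gaussian bounds, and $\nabla\phi$ grows at most linearly. This justifies the differentiations under the integral sign below. Regularity is preserved by invertible affine maps.

Every log-concave $p$ is a weak limit of regular densities. Indeed, take
$$
p_k\propto(p*\varphi_k)\,e^{-|x|^2/k},
$$
where $\varphi_k$ is the centered Gaussian density with covariance $1/k$ times the identity. The function $\log(p*\varphi_k)$ is concave by (F1). After adding $k|x|^2/2$, it becomes a log-Laplace transform up to a constant, and so is convex.

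For regular $p$, the identity $\int(z-m(q))p(q,z)\,dz=0$ gives
$$
M'(q)=\int(z-m(q))^2\,\partial_sp(q,z)\,dz. \tag{3}
$$

**Lemma A.1.** *Let $p$ be regular.*

*(a) Let $Q(t)$ be the upper $\gamma/2$-quantile of $S+tZ$, and let $q=Q(0)$. Then $Q$ is $C^2$ and $Q''(0)=-M'(q)/g(q)$.*

*(b) The function $M$ is log-concave.*

*Proof.* (a) The function $Q$ is defined by
$$
\int dz\int_{-\infty}^{Q(t)-tz}p(v,z)\,dv=1-\gamma/2,
$$
and is $C^2$ by the implicit function theorem. Differentiating once gives
$$
\int(Q'(t)-z)\,p(Q(t)-tz,z)\,dz=0,
$$
so $Q'(0)=m(q)$. Differentiating again at $t=0$ and using (3) gives $Q''(0)g(q)+M'(q)=0$.

(b) Fix $q$. For $\lambda\in\mathbb R$, define
$$
W_\pm(s)=\int\big(z-m(q)-\lambda(s-q)\big)_\pm^2\,p(s,z)\,dz.
$$
Both functions are positive and, by (F1), log-concave. Their values at $q$ do not depend on $\lambda$. The derivative $W_+'(q)$ is affine and strictly decreasing in $\lambda$, while $W_-'(q)$ is affine and strictly increasing. By (3), their sum is $M'(q)$.

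We can therefore choose $\lambda$ so that the two logarithmic derivatives at $q$ agree. Their common value is then $M'(q)/M(q)$. The mean minimizes the second moment, so
$$
M(s)\le W_+(s)+W_-(s)\le M(q)\exp\{(s-q)M'(q)/M(q)\}.
$$
Thus $\log M$ lies below all its tangents. ∎

**Lemma A.2.** *For every log-concave density $p$, the function $M$ is log-concave on $I$. If log-concave densities $p_k$ converge weakly to $p$, then $g_k\to g$ and $M_k\to M$ locally uniformly on $I$.*

*Proof.* The density $p$ is continuous off the boundary of its support. A vertical line through a point of $I$ meets that boundary at most twice. By (F2) and dominated convergence, $g$ and $M$ are continuous on $I$, and they are positive there.

By (F2), the functions $\int z^jp_k(s,z)\,dz$ converge in $L^1(ds)$ for $j=0,1,2$. Hence every subsequence has a further subsequence along which $g_k\to g$ and $M_k\to M$ almost everywhere on $I$. If the $M_k$ are log-concave, (F3) shows that $M$ is log-concave and that the convergence is locally uniform. The same argument applies to $g_k$.

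Applying this to regular approximations and using Lemma A.1(b) proves the first claim. All $M_k$ are therefore log-concave, and the second claim follows. ∎

### A.2 Proof of Theorem 3.1

Fix linearly independent $f,h$ and put $(S,Z)=(S_f,S_h)$. By (F1), this pair has a log-concave density. Lemma A.2 gives the log-concavity of $M_{f,h}$.

Let $Q(t)=Q_\gamma(f+th)$, and let $Q_k(t)$ be the corresponding quantile under regular approximations $p_k$. The distribution function of $S+tZ$ is continuous and strictly increasing on its support. Hence $Q_k(t_k)\to Q(t)$ whenever $t_k\to t$.

Apply Lemma A.1(a) to the pair $(S+t_kZ,Z)$ under $p_k$, and then Lemma A.2 and (F3). Every limit point of $Q_k''(t_k)$ lies in
$$
\left[-\frac{M_{f+th,h}'(Q(t)-)}{g_{f+th}(Q(t))},\ -\frac{M_{f+th,h}'(Q(t)+)}{g_{f+th}(Q(t))}\right], \tag{4}
$$
where the signs in the arguments denote left and right derivatives.

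Suppose that $\gamma<\gamma^*$. Then $Q(t)>s^*_{f+th,h}$ for all $t$, so the interval (4) lies in $[0,\infty)$. By compactness,
$$
\liminf_k\ \inf_{|t|\le L}Q_k''(t)\ge0\qquad\text{for each }L.
$$
Thus $Q$ is convex. This proves that $Q_\gamma$ is convex on every line that misses the origin. By continuity it is convex on $\mathbb R^d$. The case $\gamma=\gamma^*$ follows from continuity of the quantiles in $\gamma$.

Now suppose that $\gamma>\gamma^*$. For some $f,h$ we have $Q(0)<s^*_{f,h}$, so at $t=0$ the interval (4) lies in $(-\infty,0)$. There are then $\delta,\eta>0$ such that $Q_k''(t)\le-\eta$ for $|t|\le\delta$ and all large $k$. Otherwise we could extract a sequence $t_k\to0$ contradicting (4). The limit $Q$ is strictly concave on $[-\delta,\delta]$, so $Q_\gamma$ is not convex. ∎

### A.3 Proof of Theorem 3.2

We first prove a one-dimensional inequality, which is the source of the constant.

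**Lemma A.3.** *Let $p_0=e^{-\phi_0}$ be a normalized section of a regular density, with mean zero and variance one. Define*
$$
N(z)=\int_z^\infty y\,p_0(y)\,dy,\qquad w=z^2p_0+2N,\qquad u=w/p_0.
$$
*Then*
$$
\int z^2p_0\log u\,dz\ge\log3.
$$

*Proof.* The function $N$ is positive, and $N'=-zp_0$. Since $z^2p_0$ is a probability density, Jensen's inequality reduces the claim to
$$
\int\frac{z^2p_0}{u}\,dz\le\frac13. \tag{5}
$$

Put $\rho=N/w\in(0,1/2]$. Direct differentiation gives
$$
3z^2p_0-w=-2(zN)',\qquad u'=2N\phi_0'/p_0.
$$
Also $\int w/u=1$. Integrating by parts,
$$
3\int\frac{z^2p_0}{u}-1=-2\int\frac{(zN)'}u=-2\int\frac{zNu'}{u^2}=-4\int z\,\phi_0'\,\rho^2p_0. \tag{6}
$$
The boundary terms vanish because $zN/u=z\rho p_0$.

It remains to show that the last integral is nonnegative. By reflection, assume that the mode $z_0$ of $p_0$ satisfies $z_0\le0$. The integrand is then nonnegative outside $[z_0,0]$.

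For $0<y<N(0)$, let $z_-(y)<0<z_+(y)$ be the two solutions of $N(z)=y$. Since $|dN|=|z|p_0\,dz$, the contributions of $[z_0,0]$ and $[0,\infty)$ are respectively
$$
-\int_{N(z_0)}^{N(0)}(\phi_0'\rho^2)(z_-(y))\,dy
\qquad\text{and}\qquad
\int_0^{N(0)}(\phi_0'\rho^2)(z_+(y))\,dy.
$$

Fix $y\in(N(z_0),N(0))$. The density $p_0$ is nonincreasing on $[z_0,\infty)$, so
$$
\tfrac12z_+^2p_0(z_+)\le\int_0^{z_+}zp_0=N(0)-y=\int_{z_-}^0|z|p_0\le\tfrac12z_-^2p_0(z_-).
$$
Because $\rho(z_\pm)=y/(z_\pm^2p_0(z_\pm)+2y)$, this gives $\rho(z_-)\le\rho(z_+)$. Convexity gives $0\le\phi_0'(z_-)\le\phi_0'(z_+)$. The positive contribution therefore dominates, and (5) follows from (6). ∎

The next lemma uses the tangent-plane form of the transport method (Cordero-Erausquin, 2002). We transport a section *weighted by the squared distance to its mean* onto an *unweighted* section.

**Lemma A.4.** *If $p$ is regular, then for all $s,q\in\mathbb R$,*
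$$
g(s)\le\frac{e^2}{3}\,g(q)\exp\left\{(s-q)\frac{M'(q)}{M(q)}\right\}. \tag{7}
$$

*Proof.* An affine change of $z$ leaves $g$ and $M'/M$ unchanged. We may therefore assume that $p_0=p(q,\cdot)/g(q)$ has mean zero and variance one. Use the notation of Lemma A.3, and let $\nu(dz)=z^2p_0(z)\,dz$.

Let $T$ be the increasing map that pushes $\nu$ onto the density $p(s,\cdot)/g(s)$. It is $C^1$ and satisfies
$$
\frac{p(s,T(z))}{g(s)}\,T'(z)=z^2\,\frac{p(q,z)}{g(q)}. \tag{8}
$$
The two-sided Gaussian bounds imply $|T(z)|\le C(1+|z|)$.

Write $\phi_s,\phi_z$ for the partial derivatives of $\phi$ at $(q,z)$. By convexity,
$$
\phi(s,T(z))-\phi(q,z)\ge(s-q)\phi_s+(T(z)-z)\phi_z.
$$
Take logarithms in (8), and apply $\log y\le y-1$ with $y=T'u/z^2$. For $z\neq0$, we obtain
$$
\log\frac{g(s)}{g(q)}\le\frac{T'u}{z^2}-1-\log u-(s-q)\phi_s-(T-z)\phi_z. \tag{9}
$$

We integrate (9) against $\nu$. The definition of $w$ gives $w'=z^2p_0'=-z^2\phi_zp_0$. Integration by parts yields
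$$
\int T\phi_z\,d\nu=\int T'w\,dz=\int\frac{T'u}{z^2}\,d\nu.
$$
The boundary terms vanish because $w$ has Gaussian decay. The two terms in (9) that involve $T$ therefore cancel.

In the same way, since $\int N=\int z^2p_0=1$,
$$
\int z\phi_z\,d\nu=\int w\,dz=3.
$$
Finally, (3) gives $-\int\phi_s\,d\nu=M'(q)/M(q)$. Hence
$$
\log\frac{g(s)}{g(q)}\le(s-q)\frac{M'(q)}{M(q)}+2-\int\log u\,d\nu.
$$
Lemma A.3 completes the proof. ∎

*Proof of Theorem 3.2.* Consider the pair $(S_f,S_h)$. If $r_f=\sup I_f$, there is nothing to prove. Otherwise take $q\in I_f$ with $q>r_f$. There is a point $s<q$ in $I_f$ with $g(q)<c_\star g(s)$.

By Lemma A.2, the same strict inequality holds for regular approximations $p_k$ when $k$ is large. Then (7) forces $M_k'(q)<0$. By log-concavity, $M_k$ is nonincreasing on $[q,\infty)$, and so is its limit $M$ on $I_f\cap[q,\infty)$. Thus $s^*_{f,h}\le q$. Letting $q\downarrow r_f$ proves (2), and Theorem 3.1 gives the statement about $\gamma_0$.

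For optimality, take $p(s,z)=\frac12e^{-s}\mathbb I\{|z|\le s\}$. Then
$$
g(s)=se^{-s},\qquad M(s)=\tfrac13s^3e^{-s}.
$$
Here $s^*=3$ and $g(3)/\sup g=3e^{-2}$. Any larger constant would put the drop point below $s^*$. ∎

### A.4 Proof of Theorem 3.3

Write $H=\sup g_f$, $\psi=-\log g_f$, and $\ell=-\log c_\star=2-\log3$. Among densities bounded by $H$, the uniform density has the least variance. Therefore
$$
H\ge1/\sqrt{12}\qquad\text{when }\operatorname{Var}(S_f)=1. \tag{10}
$$

Suppose that $g_f$ is continuous on $\mathbb R$ and differentiable on $I_f$. To the right of its mode, use $\Delta=\psi-\min\psi$ as the variable of integration. This gives
$$
\pi(S_f>r_f)=H\int_\ell^\infty\frac{e^{-\Delta}}{\psi'}\,d\Delta. \tag{11}
$$

**Lemma A.5.** *Let $\pi_k$ be log-concave densities in arbitrary dimensions $d_k\ge2$. Suppose that every sequence of standardized one-dimensional marginals converges weakly to $N(0,1)$. Then $\liminf_k\gamma^*(\pi_k)\ge1$.*

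*Proof.* Take any pairs $f_k,h_k$. The probability $\pi_k(S_{f_k}>s^*_{f_k,h_k})$ is unchanged if we standardize $S_{f_k}$, subtract an affine function of it from $S_{h_k}$, and rescale the latter. We may thus assume that the pair is centered with identity covariance.

By the Cramér–Wold theorem, the pair converges to a standard Gaussian vector. By Lemma A.2, the variance profiles converge to the standard normal density. Their modes tend to zero, so the probabilities tend to $1/2$. ∎

*Proof of (i).* Each $g_f$ tends to zero at the right end of $I_f$. If that end is infinite, this follows from (F2). If it is finite, it follows from the hypothesis, upper semicontinuity and the reverse Fatou lemma, with the dominating function supplied by (F2).

Suppose that $\gamma_0=0$. Then there are unit vectors $f_k\to f$ with $\pi(S_{f_k}>r_{f_k})\to0$. Choose $s<s'$ in $I_f$ with $g_f(s')<c_\star g_f(s)$. By Lemma A.2, this inequality also holds for $g_{f_k}$ when $k$ is large. Log-concavity gives $r_{f_k}\le s'$, and so
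$$
\liminf_k\pi(S_{f_k}>r_{f_k})\ge\pi(S_f>s')>0.
$$
This is a contradiction. Hence $\gamma^*\ge\gamma_0>0$.

*Proof of (ii).* After a linear change of variables, $A$ is the identity and $|f|=1$. The function $g_f(s)e^{s^2/2}$ is log-concave by (F1). The function $g_f(s)e^{\kappa s^2/2}$ is an integral of log-convex functions, so it is log-convex. Thus $\psi'$ is Lipschitz and $1\le\psi''\le\kappa$ almost everywhere.

The lower bound gives $H\ge1/\sqrt{2\pi}$. The upper bound gives $(\psi')^2\le2\kappa\Delta$. By (11),
$$
\pi(S_f>r_f)\ge\frac1{\sqrt{2\pi}}\int_\ell^\infty\frac{e^{-\Delta}}{\sqrt{2\kappa\Delta}}\,d\Delta=\frac{1-\Phi(\sqrt{2\ell})}{\sqrt\kappa}>\frac{0.0895}{\sqrt\kappa},
$$
where $\Phi$ is the standard normal distribution function. Theorem 3.2 gives the lower bound on $\gamma^*$.

For the example, take $\phi(s,z)=\frac12(s_-^2+\kappa s_+^2+z^2)$ plus a constant. Then $M=g$ has its mode at zero, and $\pi(S>0)=1/(1+\sqrt\kappa)$. The definition of $\gamma^*$ gives the upper bound.

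As $\kappa\downarrow1$, the bounds on $\psi''$ force all standardized marginals to converge to $N(0,1)$. Lemma A.5 gives the last claim.

*Proof of (iii).* Scale $f$ so that $f^\top\Sigma f=1$, and put $v=\Sigma f$. Then $\langle f,v\rangle=1$ and $v^\top Jv\le\kappa$. For bounded Lipschitz $b$, integration by parts gives
$$
\mathbb E\,b'(S_f)=\mathbb E\big[b(S_f)\langle v,\nabla\phi\rangle\big].
$$
Let $b$ approximate the indicator of $(s,\infty)$, with $s\in I_f$. The Cauchy–Schwarz inequality gives
$$
g_f(s)^2\le\kappa\,\pi(S_f>s).
$$
Letting $s\uparrow r_f$ and using (10), we get $\pi(S_f>r_f)\ge c_\star^2/(12\kappa)$. Finally, $c_\star^2/6>1/37$. ∎

### A.5 Proof of Theorem 3.4

*Proof of (i).* Assume $a_1\le1$, and put $R=1-\theta_1$ and $B=\theta_2/R$. These variables are independent, and $B$ is bounded and nondegenerate because $K\ge3$. Choose $f,h$ so that $S_f=R$ and $S_h=R(B-\mathbb EB)$. Both expressions are linear in $\theta$ on the simplex. Let $q=Q_\gamma(f)\in(0,1)$.

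The function $G(b)=\pi(R>q/b)$ has derivative $x^2g_R(x)/q$, where $x=q/b$ and $g_R$ is the density of $R$. With $a_+=\sum_ia_i$,
$$
x^2g_R(x)\propto x^{a_+-a_1+1}(1-x)^{a_1-1}.
$$
This is strictly increasing on $(0,1)$, so $G$ is strictly concave near $b=1$. For small $t\neq0$, Jensen's inequality gives
$$
\pi(S_{f+th}>q)=\mathbb E\,G\big(1+t(B-\mathbb EB)\big)<G(1)=\gamma/2.
$$
Hence $Q_\gamma(f+th)$ and $Q_\gamma(f-th)$ are both smaller than $Q_\gamma(f)$, which rules out convexity.

*Proof of (ii).* We proceed in four steps.

**Step 1: reduction to Gamma variables.** Write $\theta_i=G_i/\sum_jG_j$, with independent $G_i\sim\operatorname{Gamma}(a_i,1)$. The vector $G$ has a log-concave density. Let $\widetilde Q_\gamma$ be its trimmed bound.

The variables $\langle f,\theta\rangle$ and $\langle f,G\rangle$ have the same sign. Therefore $Q_\gamma(f)\le0$ if and only if $\widetilde Q_\gamma(f)\le0$. If $\widetilde Q_\gamma$ is convex, then $\{Q_\gamma\le0\}$ is a convex cone. Since $Q_\gamma(f+c\mathbf1)=Q_\gamma(f)+c$, adding $f-Q_\gamma(f)\mathbf1$ and $h-Q_\gamma(h)\mathbf1$ gives
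$$
Q_\gamma(f+h)\le Q_\gamma(f)+Q_\gamma(h).
$$

It therefore suffices to bound $\gamma^*$ from below for Gamma vectors with all shapes at least $a$. Let $S=\sum_if_iG_i$, normalized by $\sum_ia_if_i^2=1$, so that $|f_i|\le a^{-1/2}$. Write $g=e^{-\psi}$ for its density, $H$ for its maximum and $r$ for its drop point.

**Step 2: a positive level for every $a>1$.** Concavity of the logarithm gives
$$
\log(1+f_i^2t^2)\ge af_i^2\log(1+t^2/a).
$$
Consequently,
$$
|\mathbb Ee^{\mathrm itS}|=\prod_i(1+f_i^2t^2)^{-a_i/2}\le(1+t^2/a)^{-a/2}.
$$
The right side is integrable. By Fourier inversion, $g$ has a modulus of continuity that depends only on $a$.

By (10), $g(r)=c_\star H\ge c_\star/\sqrt{12}$. Hence $g\ge c_\star/(2\sqrt{12})$ on $[r,r+\delta]$ for some $\delta=\delta(a)>0$. This bounds $\mathbb P(S>r)$ from below in terms of $a$ alone, and Theorem 3.2 applies.

**Step 3: large parameters.** For fixed $t$, the logarithm of the characteristic function of $S-\mathbb ES$ is $-t^2/2+O(|t|^3a^{-1/2})$ as $a\to\infty$, uniformly in $K$ and $f$. Lemma A.5 allows us to take $\gamma(a)\to1$.

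**Step 4: the level $0.05$ when $a\ge6$.** The bound in Step 2 shows that $g$ is $C^2$. Put $\xi_i=(a_i-1)/G_i$. Weighting the law of $G_i$ by $\xi_i$ lowers its shape by one. By characteristic functions, this replaces $g$ with $g+f_ig'$. Applying this once and twice gives, conditionally on $S=s$,
$$
\mathbb E\xi_i=1-f_i\psi',\qquad \mathbb E\xi_i\xi_j=(1-f_i\psi')(1-f_j\psi')-f_if_j\psi''\quad(i\neq j),
$$
and
$$
\mathbb E\xi_i^2=\frac{a_i-1}{a_i-2}\Big[(1-f_i\psi')^2-f_i^2\psi''\Big].
$$

Let $\beta=\sum_i(a_i-2)f_i^2\ge2/3$. Since $\psi''\ge0$, these identities imply
$$
0\le\operatorname{Var}\Big(\sum_i(a_i-2)f_i\xi_i\ \Big|\ S=s\Big)\le\sum_i(a_i-2)f_i^2(1-f_i\psi')^2-\beta^2\psi''.
$$
Using $|f_i|\le1/\sqrt6$, we obtain
$$
\psi''\le\tfrac14\big(\sqrt6+|\psi'|\big)^2. \tag{12}
$$

To the right of the mode, put $y=\sqrt6/(\sqrt6+\psi')$ and $D(y)=4(y-1-\log y)$. By (12), $y'\ge-\sqrt6/4$, and hence $(D(y))'\le\psi'=\Delta'$. Both $D(y)$ and $\Delta$ vanish at the mode, so $D(y)\le\Delta$.

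The function $D$ is decreasing on $(0,1]$. It follows that
$$
\psi'\le\sqrt6\left(\frac1{D^{-1}(\Delta)}-1\right).
$$
Insert this in (11) and substitute $\Delta=D(v)$. With (10), this yields
$$
\mathbb P(S>r)\ge\frac{4}{\sqrt{72}}\int_0^{D^{-1}(\ell)}(ve^{1-v})^4\,dv.
$$

Now $D(0.469)>0.904>\ell$, so $D^{-1}(\ell)>0.469$. Moreover,
$$
\int_0^{0.469}(ve^{1-v})^4\,dv=\frac{4!\,e^4}{4^5}\,\mathbb P\big(\operatorname{Poisson}(1.876)\ge5\big)>0.0539.
$$
Thus $\mathbb P(S>r)>0.025$ for every $f\neq0$. Theorem 3.2 and Step 1 give coherence at all levels $\gamma\le0.05$. ∎
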